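# Counterfactual Image Editing without a Causal Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for counterfactual image editing refer to a causal diagram over the features of the image. That diagram is rarely known, and the feature distribution determines it only up to Markov equivalence. We determine what an editor can achieve without it, when features take finitely many values and the descendants of the edited feature are unconfounded. First, a single editor is exactly the counterfactual distribution of a causal model for *every* diagram in the equivalence class. It is therefore consistent for all descendants jointly, at any depth. Second, and this is our main result, we give an exact criterion for the features that such an editor must forget. For binary features and almost every distribution, an editor that is valid for two diagrams must redraw both endpoints of every edge on which they disagree whenever the edit reaches them, however weak its effect. We classify the resulting editors when adjacent features have equally many values. We also show that pairwise independent resampling is the only rule for turning conditional distributions into counterfactuals that respects Markov equivalence. Finally, with confounded descendants, consistent editing without the diagram can be impossible.

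## 1 Introduction

A counterfactual edit changes one feature $X$ of an image and lets the other features respond as they would have responded. Data seldom identify this response. Pan and Bareinboim [12] therefore ask for *counterfactual consistency*: the probabilities produced by an editor should lie within the optimal bounds implied by the data and the true causal diagram. Their construction, like other causal generative models [15, 19], takes the diagram as input.

Their later work [13] drops the assumption that the full diagram is known. Its backdoor disentangled causal latent space (BD-CLS) is consistent, one query at a time, for a child of $X$ whose other parents are non-descendants. Effects that pass through other features, and features that influence one another, are not covered. This leaves a basic question. **Can an editor be consistent with a diagram that it does not know, and how much of the original image can it then keep?**

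Other approaches do not answer it. Monotone, Gumbel-max and transport mechanisms [10, 11, 16] select a counterfactual once a causal structure is given; De Lara and Ganassali [5] compare several transport choices. Park and Lee [14] decide which counterfactual queries are identifiable from an equivalence class. The queries that matter in editing are mostly not identifiable, and each diagram in the class constrains them differently.

**Example 1.** Let $X$ be the weather. Let $A$ and $W$ indicate an umbrella and a raincoat. Both depend on the weather and on each other, and the data do not distinguish $A\to W$ from $W\to A$. Write $A',W'$ for their values after the edit, and standardize all four variables. Put

$$\rho_0=E[AW],\quad \rho_1=E[A'W'],\quad \alpha=E[AA'],\quad \beta=E[WW'].$$

The data fix $\rho_0,\rho_1$. The numbers $\alpha,\beta$ measure what the editor retains. The two diagrams require

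$$A\to W:\quad E[WA']=\rho_0\alpha,\quad E[AW']=\rho_1\alpha,$$
$$W\to A:\quad E[WA']=\rho_1\beta,\quad E[AW']=\rho_0\beta.$$

Redrawing both features satisfies all four equations. If $|\rho_0|\ne|\rho_1|$, the equations force $\alpha=\beta=0$. The new umbrella must then be independent of the old one, even if the weather hardly matters. ■

Our contributions extend both observations to arbitrary diagrams.

1. We give one editor that is jointly consistent with every diagram in the equivalence class (Thm. 1).
2. For any set of equivalent diagrams and any finite domains, we characterize the features that every such editor must erase (Thm. 2).
3. We classify these editors for equal domain sizes (Thm. 3) and characterize independent resampling by its invariance (Cor. 2).
4. We show that ignorance of the diagram is costly under the original single-query definition too (Thm. 4), and that confounding can make consistency impossible (Thm. 5).

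The independent resampling semantics in Thm. 1 is due to Galhotra and Halpern [6]; see also Beckers [3]. It is an assumption there, and we derive it from an invariance requirement. Thm. 1 is the easy direction. It can be viewed as a degenerate limit of the likelihood equivalence of Dirichlet priors [8], and Cor. 2 parallels the characterization of those priors in [7]. The main work is Thm. 2. Its proof starts from the conditional independences of bicausal couplings, studied for a single diagram in [4], and shows that imposing them for several diagrams creates a spectral obstruction.

**Preliminaries.** We write $|A|$ for the number of values of a variable $A$, and $\mathrm{Pa}_G(A)$ for its parents in a directed acyclic graph (DAG) $G$. Two DAGs are *Markov equivalent* if they have the same skeleton and v-structures. SCM stands for structural causal model. Primes mark values after the edit. App. A states the known results we use, and App. B contains all proofs.

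## 2 Causal Consistency under an Unknown Diagram

**Definition 1 (Editing model).** The generative factors are a context $\mathbf V=\{X\}\cup\mathbf B$ and features $\mathbf L=\{L_1,\dots,L_m\}$. Each has finitely many values, at least two, and $P(v,l)>0$. The image is an invertible function of the factors.

A *diagram* $G$ is a DAG on $\mathbf V\cup\mathbf L$ with no edge into $\mathbf V$. An *SCM for $G$* sets $A\leftarrow f_A(\mathrm{Pa}_G(A),U_A)$ for $A\in\mathbf L$. The $U_A$ are independent of each other and of the process generating $\mathbf V$. That process is arbitrary and may be confounded, except that $X$ does not cause $\mathbf B$. ■

One may place all non-descendants of $X$ in $\mathbf B$. Given a backdoor set as in [13], they are, under faithfulness, the factors independent of $X$ given that set. So the substantive causal assumption is that the descendants of $X$ are unconfounded. By invertibility we identify an image with its factors. Our constructions assume that the factors can be read and rendered. Our impossibility results hold even with this ability.

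The conditional laws $P(A\mid\mathrm{Pa}_G(A))$ are the *tables* of $G$. A *row* is such a law at one parent value. The diagram *fits* $P$ if $P(l\mid v)$ is the product of its tables. Fix an edit from $v=(x,b)$ to $v'=(x',b)$, with $x\ne x'$, and write

$$P_0=P(\mathbf L\mid v),\qquad P_1=P(\mathbf L\mid v').$$

**Definition 2 (Levels of consistency).** An *editor* is a kernel $Q(l'\mid l)$, with joint law $\pi(l,l')=P_0(l)Q(l'\mid l)$. A *query* is a probability $\pi(l'_T\mid l_S)$, where $S,T\subseteq\mathbf L$.

The editor is *$k$-consistent* for $G$ if, for any $k$ queries, some SCM for $G$ induces $P$ and gives the same $k$ answers. It is *realizable* for $G$ if one such SCM gives all its answers. ■

These are the feature counterfactual queries of [13], and 1-consistency is the counterfactual consistency used there. 2-consistency adds only that no two answers contradict each other under $G$. Realizability is the strongest level. If an editor is realizable for the true diagram, it is the counterfactual of a model that agrees with the truth on every observational and interventional distribution.

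### 2.1 What the data reveal about the diagram

Let $\mathcal E$ be the set of diagrams Markov equivalent to the true diagram $G^*$. "Almost every $P$" refers to Lebesgue measure on the tables of $G^*$.

**Lemma 1.** For almost every $P$, the diagrams with the fewest edges among those that fit $P$ are exactly the members of $\mathcal E$. ■

Join two features if members of $\mathcal E$ disagree about the direction of an edge between them. Call the connected components *blocks*. All members of a block $\tau$ have the same parents outside it, denoted $\mathrm{Pa}(\tau)$. The blocks can be ordered so that these parents come first (App. A). In particular, all members of $\mathcal E$ agree on the descendants of $X$.

## 3 A Graph-Free Estimator for Image Editing

**Algorithm 1 (Copy or redraw).** The input is $P$, the original factors $(v,l)$, and the target $v'$.

1. Find the blocks of $\mathcal E$.
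2. For each block $\tau$ in order, let $z$ and $z'$ be the old and new values of $\mathrm{Pa}(\tau)$.
   - If $z'=z$, set $l'_\tau=l_\tau$.
   - Otherwise draw $l'_\tau$ afresh from $P(\mathbf L_\tau\mid z')$.
3. Return the image with factors $(v',l')$.

Call this editor $Q^\circ$, and its joint law $\pi^\circ$.

**Theorem 1 (Causal validity without the diagram).** The editor $Q^\circ$ is realizable for every $G\in\mathcal E$. The realizing SCMs can be chosen to agree on the joint law of the potential outcomes $(\mathbf L_v)_v$ over all contexts. ■

By Lemma 1, for almost every $P$ this is an editor computed from $P$ alone that is realizable for the true diagram. The guarantee covers all descendants and all queries simultaneously. In particular, the optimal bounds of equivalent diagrams always have a common point, although the diagrams disagree about experiments on the features.

The proof also supplies a BD-CLS. Its latent variable holds one independent draw for each block and each value of the block's parents.

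## 4 What Graph-Free Editing Must Forget

Algorithm 1 discards much of the original image. We now ask when this is necessary. Let $\mathcal K\subseteq\mathcal E$ be any nonempty set of candidate diagrams. It may encode arbitrary background knowledge.

### 4.1 An exact criterion

Fix a feature $A$ that descends from $X$. Define:

- $Z=\bigcap_{G\in\mathcal K}\mathrm{Pa}_G(A)$, its certain parents;
- $S_G=\mathrm{Pa}_G(A)\setminus Z$, its other parents in $G$;
- $N$, the features other than $A$ that descend from $A$ in no member of $\mathcal K$.

Then $Z\subseteq\mathbf V\cup N$. If the edit leaves $Z$ unchanged, it leaves the parents of $A$'s block unchanged, so every SCM keeps $A$. The question is what happens otherwise.

**Definition 3 (Erasure).** An editor *erases* $A$, relative to $\mathcal K$, if

$$Q(a'\mid l,n')=P_1(a'\mid n')$$

whenever $Q(n'\mid l)>0$ and the value of $Z$ in $(v',n')$ differs from its value in $(v,l)$. ■

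In words, once the edit reaches $A$, its new value is generated from the new values of $N$ with no further reference to the original image.

Let $\Delta$ be the family of sets contained in $S_G$ for at least one $G\in\mathcal K$. Put

$$\kappa_A=\sum_{T\in\Delta}\ \prod_{W\in T}(|W|-1),$$

where the empty set contributes 1.

**Theorem 2 (Erasure criterion).** For almost every $P$, the following hold for every $\mathcal K$ and every descendant $A$ of $X$.

(a) If $|A|\le\kappa_A$, every editor that is 2-consistent for all $G\in\mathcal K$ erases $A$.

(b) If $|A|>\kappa_A$, some editor that is realizable for all $G\in\mathcal K$ does not erase $A$. For that editor, $Q(a'\mid l,n')$ depends on the original value of $A$ at some pair where $Z$ changes. ■

The criterion involves only the diagrams and the domain sizes. The strength of the effect of $X$ plays no role.

**Example 2.** Let $\mathcal K=\mathcal E$. Suppose $A$ has four values and exactly two neighbors in its block, both binary. If the neighbors are not adjacent, then $\kappa_A=3$, and an editor can retain some information about $A$. If they are adjacent, then $\kappa_A=4$, and $A$ must be erased. ■

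**Corollary 1.** Suppose all features have the same number of values. For almost every $P$, an editor that is 2-consistent for two members of $\mathcal E$ erases both endpoints of every edge between descendants of $X$ on which they disagree. If such an endpoint is a child of $X$, then for every original image it changes with probability at least

$$p_{\min}=\min_{A,l}P_1(l_A\mid l_{\mathbf L\setminus A}).\qquad ■$$

To illustrate, take $m$ pairwise adjacent children of $X$, so that there are $m!$ diagrams. As $P_1$ approaches a fixed $P_0$, each diagram has a quantile-preserving editor whose probability of changing any feature tends to zero. But an editor that changes each feature with probability below $p_{\min}$ is 2-consistent for **at most one** of the diagrams. A valid editor that preserves the image this well has therefore already determined the causal order.

### 4.2 Classification of graph-free editors

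Let $C$ be a maximal clique of a block $\tau$, and let $z\ne z'$ be values of $\mathrm{Pa}(\tau)$. Call a function $\omega_C^{z,z'}(l_C,l'_C)$ *pure* if, under $P(l_C\mid z)P(l'_C\mid z')$, its conditional mean given all but any one of its arguments is zero. A *pure family* consists of such functions, subject to

$$\omega_C^{z,z'}(l_C,l'_C)=\omega_C^{z',z}(l'_C,l_C),\qquad \omega_C^{z,z}=0.$$

**Theorem 3 (Classification).** Suppose the features within each block have equally many values. For almost every $P$, every editor realizable for all of $\mathcal E$ has the form

$$\pi(l,l')=\pi^\circ(l,l')\prod_\tau\ \prod_{C\text{ maximal in }\tau}\bigl(1+\omega_C^{z,z'}(l_C,l'_C)\bigr)\tag{1}$$

for a pure family. Here $z,z'$ are the old and new values of $\mathrm{Pa}(\tau)$. Conversely, every sufficiently small pure family defines such an editor. ■

For binary features, a pure function is a multiple of

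$$\frac{(-1)^{\sum l_C+\sum l'_C}}{P(l_C\mid z)\,P(l'_C\mid z')}.$$

So Algorithm 1 is unique up to one parity term for each maximal clique and pair of parent values.

This freedom disappears if each mechanism is chosen from its own table. A *rule* assigns to every positive table a coupling of its rows. Quantile and Gumbel-max mechanisms are examples. Applying a rule to each table of a diagram gives an SCM, and hence an editor.

**Corollary 2 (Uniqueness of resampling).** A rule gives the same editor for Markov equivalent diagrams, for all positive $P$ that they fit and all edits, if and only if it makes every two rows of every table independent. ■

## 5 Single Queries and Confounding

Theorem 2 uses pairs of queries. The next result shows a large cost under the original definition of [13] as well.

**Theorem 4 (The price of not knowing the diagram).** For every $m\ge2$ and $0<\varepsilon<1/4$, there is a nonempty open set of laws $P(\mathbf L\mid X)$, with all variables binary, for which the following hold. Let $\mathcal E$ consist of the $m!$ complete diagrams.

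(a) Each diagram has a realizable editor that changes at most $\frac12+2\varepsilon m^2$ features in expectation.

(b) Every editor that is 1-consistent for all of $\mathcal E$ changes at least $m(\frac12-2\varepsilon)$ features in expectation. ■

The ratio tends to $m$ as $\varepsilon\to0$. Finally, the assumption of unconfounded descendants cannot be dropped from Thm. 1.

**Theorem 5 (No graph-free editor under confounding).** Let $X,A,W$ be binary. Let $H_1$ be $X\to A\to W$ and $H_2$ be $X\to W\to A$, each with a hidden common cause of $A$ and $W$. For every $0<\delta<1/6$, there is a nonempty open set of positive laws compatible with both diagrams such that the optimal bounds for

$$P(A_{X=1}=1\mid X=0,A=0,W=0)$$

lie in $[1-3\delta,1]$ under $H_1$ and in $[0,3\delta]$ under $H_2$. ■

The two diagrams imply no conditional independences. They agree on the descendants of $X$ and on its interventional distribution. Still, no editor is even approximately 1-consistent for both.

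## 6 Conclusions

With unconfounded descendants, counterfactual consistency does not require the causal diagram. Keeping the original content of an image does require it, and Thm. 2 says exactly where. For binary features, a descendant reached by the edit can carry over information precisely when the directions of all its edges are known.

# Appendix

## A Background

### A.1 Equivalence classes

Markov equivalent DAGs fit the same distributions [18]. Every DAG on finite domains of size at least two has a positive faithful distribution, that is, one whose conditional independences are exactly its d-separations [9].

The positive tables of two members of $\mathcal E$ are smooth rational functions of each other. Hence a set of laws that is null in the tables of one member is null in the tables of every member.

Attach two new parents to each variable of $\mathbf V$. An edge from $\mathbf L$ into $\mathbf V$ would now create a new v-structure, so $\mathcal E$ becomes an ordinary Markov equivalence class. Its essential graph is a chain graph with chordal components and no induced subgraph $a\to b-c$ [1]. The blocks are its components within $\mathbf L$. We use the following consequences.

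- **(F1)** In every $G\in\mathcal E$, each member of a block $\tau$ has the same set $\mathrm{Pa}(\tau)$ of parents outside $\tau$. The blocks have an order in which $\mathrm{Pa}(\tau)$ lies in $\mathbf V$ and earlier blocks.
- **(F2)** The members of $\mathcal E$ are obtained by orienting each block, separately, without cycles or v-structures.
- **(F3)** Any clique of a block, in any order, comes first in that block for some member of $\mathcal E$.

For (F3), maximum cardinality search can begin with the given clique, and on a chordal graph it produces an orientation without v-structures [17].

### A.2 Two-world laws

In an SCM, let $\gamma_A^{p,p'}$ be the joint law of $f_A(p,U_A)$ and $f_A(p',U_A)$. It is a coupling of rows $p$ and $p'$. Independence of the $U_A$ gives

$$\pi(l,l')=\prod_{A\in\mathbf L}\gamma_A^{p,p'}(a,a'),\tag{2}$$

where $p,p'$ are the parent values of $A$ in $(v,l)$ and $(v',l')$. If $(p,p')$ has positive probability, $\gamma_A^{p,p'}$ is the conditional law of $(A,A')$ given that pair. It is then determined by $\pi$.

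Conversely, any joint law of variables $(Y_{A,p})_p$ with the rows as marginals defines a mechanism, through $U_A=(Y_{A,p})_p$ and $f_A(p,U_A)=Y_{A,p}$ [2]. These joint laws form a polytope for each $A$. By (2), the attainable values of a query form a closed interval. So 1-consistency is equivalent to lying within the optimal bounds.

## B Proofs

### B.1 Proof of Lemma 1

That a diagram $H$ fits $P$ is a finite system of polynomial identities in the tables of $G^*$. There are finitely many $H$. So outside a null set, $H$ fits $P$ only if it fits for every choice of these tables.

For such an $H$, take a distribution faithful to $G^*$. It factorizes over $H$, so every d-separation of $H$ holds in $G^*$. Hence the skeleton of $H$ contains that of $G^*$.

If $H$ has no additional edges, the skeletons agree. A set that separates the ends of an unshielded triple in $H$ also separates them in $G^*$. In either graph, it contains the middle vertex exactly when that vertex is not a collider. So the v-structures agree. Conversely, every member of $\mathcal E$ fits $P$. □

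### B.2 Proof of Thm. 1

Fix $G\in\mathcal E$. Let $M_G$ be the SCM in which all variables $Y_{A,p}$ are independent. For a block $\tau$ and a value $z$ of $\mathrm{Pa}(\tau)$, let $R_{\tau,z}$ be the result of running the equations of $\tau$ with input $z$. Its law is $P(\mathbf L_\tau\mid z)$.

By (F1), $R_{\tau,z}$ uses only variables $Y_{A,p}$ with $A\in\tau$ and $p$ extending $z$. These collections are disjoint for distinct pairs $(\tau,z)$. So the $R_{\tau,z}$ are mutually independent, and their joint law does not depend on $G$.

In every context, the features are obtained by setting $\mathbf L_\tau=R_{\tau,z}$ block by block, where $z$ is the current value of $\mathrm{Pa}(\tau)$. This recursion does not depend on $G$ either, which proves the second claim.

The event $\mathbf L_v=l$ fixes one variable $R_{\tau,z}$ per block and leaves the others independent with their original laws. Given this event, running the recursion at $v'$ is Algorithm 1. □

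### B.3 Proof of Thm. 2

We first turn consistency into a relation between linear operators. We then show that two operators so related have no nontrivial eigenvalue in common.

Let $\mathcal H_S$ be the space of functions of $l$ that depend only on $l_S$. Let $E_S^i$ be conditional expectation given $\mathbf L_S$ under $P_i$. Regard the editor as the operator

$$(Qg)(l)=\sum_{l'}Q(l'\mid l)\,g(l').$$

Call $S\subseteq\mathbf L$ *ancestral* in $G$ if it contains every feature that is a parent of one of its members.

**Lemma 2.** If $Q$ is 2-consistent for $G$ and $S$ is ancestral in $G$, then

$$QE_S^1=E_S^0Q.\tag{3}$$

The sets satisfying (3) are closed under intersection. ■

*Proof.* In an SCM for $G$, the pair $(\mathbf L_S,\mathbf L'_S)$ is a function of $U_S$. The vector $\mathbf L$ is a function of $\mathbf L_S$ and $U_{\mathbf L\setminus S}$, and $\mathbf L'$ is a function of $\mathbf L'_S$ and $U_{\mathbf L\setminus S}$. Since $U_S$ and $U_{\mathbf L\setminus S}$ are independent,

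$$\pi(l'_S\mid l)=\pi(l'_S\mid l_S),\qquad \pi(l'\mid l_S)=P_1(l'\mid l'_S)\,\pi(l'_S\mid l_S).\tag{4}$$

Each identity relates two queries, so both hold for $Q$. The first gives $QE_S^1=E_S^0QE_S^1$. The second gives $E_S^0Q=E_S^0QE_S^1$. This proves (3).

By positivity, $E_S^i$ is the orthogonal projection onto $\mathcal H_S$ in $L^2(P_i)$, and $\mathcal H_S\cap\mathcal H_T=\mathcal H_{S\cap T}$. Alternating orthogonal projections converge to the projection onto the intersection, so $(E_S^iE_T^i)^k\to E_{S\cap T}^i$. Passing to the limit in $Q(E_S^1E_T^1)^k=(E_S^0E_T^0)^kQ$ proves closure. □

For a value $z$ of $Z$, let $\mathcal R(z)\subseteq\mathbb R^{|A|}$ be the span of the rows $P(A\mid z,s)$, where $G$ ranges over $\mathcal K$ and $s$ over the values of $S_G$.

**Lemma 3.** For almost every $P$ and every $z$, $\dim\mathcal R(z)=\min(|A|,\kappa_A)$. ■

*Proof.* Let $\tau$ be the block of $A$, and let $J=\bigcup_{G\in\mathcal K}S_G\subseteq\tau$. By (F1), $z=(z_0,z_1)$, where $z_0$ is a value of $\mathrm{Pa}(\tau)$ and $z_1$ is a value of $Z\cap\tau$. Define the matrix

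$$M(a,j)=P(A=a,\ J=j,\ z_1\mid z_0).$$

The row for $(G,s)$ is a positive multiple of $M$ applied to the indicator of $\{S_G=s\}$. Thus $\mathcal R(z)=M\mathcal F$, where $\mathcal F$ is the span of these indicators, viewed as functions of $j$.

Fix a base value for each variable. The products $\prod_{W\in T}\mathbf 1[W=w]$, with $T\in\Delta$ and each $w$ a non-base value, form a basis of $\mathcal F$. Hence $\dim\mathcal F=\kappa_A$, and $\dim\mathcal R(z)\le r:=\min(|A|,\kappa_A)$.

Choose values $j_1,\dots,j_r$ whose evaluation functionals on $\mathcal F$ are linearly independent, and distinct values $a_1,\dots,a_r$. By (F3), some member of $\mathcal E$ has $A$ first in $\tau$. In that diagram every member of $J$ is a child of $A$. Choose its tables so that $J=j_i$ whenever $A=a_i$, and so that all variables of $\tau\setminus J$ have uniform rows.

Row $a_i$ of $M$ is now a positive multiple of evaluation at $j_i$. So $M$ has rank $r$ on $\mathcal F$. The corresponding $r\times r$ minor is a polynomial in the tables. It is nonzero at this point of the closed parameter simplex, and hence almost everywhere. □

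Fix $G\in\mathcal K$. Let $D_G$ be the set of features other than $A$ that do not descend from $A$ in $G$. Define

$$T^i=E^i_{N\cup A}\,E^i_{D_G}\,E^i_{N\cup A}.$$

Since $N\subseteq D_G$, this operator acts on $\mathcal H_{N\cup A}$ separately on each slice $N=n$. Let $z$ be the value of $Z$ given by $n$ and the context of $P_i$. For each value $s$ of $S_G$, put

$$\varphi_s(a)=\frac{P(a\mid z,s)}{P_i(a\mid n)}.$$

The sets $S_G$ and $N$ are disjoint, because each member of $S_G$ is a child of $A$ in another candidate diagram. The local Markov property gives $P_i(a\mid l_{D_G})=P(a\mid z,s)$. Bayes' rule then gives $P_i(s\mid a,n)=P_i(s\mid n)\varphi_s(a)$. So the operator on the slice is

$$T_n^i\,g=\sum_sP_i(s\mid n)\,\langle\varphi_s,g\rangle\,\varphi_s,\tag{5}$$

with the inner product of $L^2(P_i(A\mid n))$.

By (5), $T_n^i$ is self-adjoint and positive semidefinite, with range $\mathrm{span}\{\varphi_s\}$. It is also a stochastic matrix with positive entries, so its eigenvalue 1 is simple. Consequently:

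> (∗) The span of the $\varphi_s$ is the span of the constants and the eigenvectors of $T_n^i$ with eigenvalues in $(0,1)$. Those eigenvectors have mean zero under $P_i(A\mid n)$.

**Lemma 4.** For almost every $P$, if $(v,n)$ and $(v',n')$ give different values $z\ne z'$ of $Z$, then $T_n^0$ and $T_{n'}^1$ have no common eigenvalue in $(0,1)$. ■

*Proof.* Use the tables of $G$ as parameters. The weights $P_i(s\mid n)$ depend only on the tables of the ancestral set $D_G$. The table of $A$ enters $T_n^0$ only through the rows $(z,\cdot)$, and enters $T_{n'}^1$ only through the rows $(z',\cdot)$.

Fix every parameter except the rows $(z',\cdot)$. This fixes the finitely many eigenvalues $\lambda\in(0,1)$ of $T_n^0$. For each of them, $\det(T_{n'}^1-\lambda I)$ is a rational function of the remaining rows. When those rows are all equal, every $\varphi_s$ equals 1, so the eigenvalues of $T^1_{n'}$ are 0 and 1. The rational function is therefore not identically zero, and it vanishes on a null set.

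The full exceptional set is semialgebraic, hence measurable, and Fubini's theorem finishes the proof. □

There are finitely many choices of $\mathcal K,A,G,z,n,n'$, so we may discard all the exceptional sets at once.

**Part (a).** The sets $D_G$ and $D_G\cup A$ are ancestral in $G$. Their intersections over $G\in\mathcal K$ are $N$ and $N\cup A$. Lemma 2 therefore gives, for each $G\in\mathcal K$,

$$QT^1=T^0Q.$$

Let $g$ be an eigenvector of $T_{n'}^1$ with eigenvalue $\lambda\in(0,1)$, extended by zero outside the slice $N=n'$. Then $T^0Qg=\lambda Qg$. Since $\lambda\ne0$, the function $Qg$ lies in $\mathcal H_{N\cup A}$. On each slice $N=n$, it is zero or a $\lambda$-eigenvector of $T_n^0$. By Lemma 4 it is zero whenever $z\ne z'$. For every such $l$,

$$\sum_{a'}Q(n',a'\mid l)\,g(a')=0.$$

Define

$$\nu(a')=Q(n',a'\mid l)-Q(n'\mid l)\,P_1(a'\mid n').$$

This signed measure annihilates the constants. It also annihilates every such $g$, since $g$ has mean zero. By (∗), it annihilates every $\varphi_s$. Equivalently, the vector $\nu(a')/P_1(a'\mid n')$ is orthogonal, in the Euclidean sense, to every row $P(A\mid z',s)$ of $G$.

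This vector does not depend on $G$, so it is orthogonal to $\mathcal R(z')$. If $|A|\le\kappa_A$, Lemma 3 gives $\mathcal R(z')=\mathbb R^{|A|}$. Thus $\nu=0$, which is erasure.

**Part (b).** Choose $l,l'$ that differ at every descendant of $X$ and agree elsewhere. The parents of every descendant block then change, and those of the other blocks do not. So $Q^\circ(l'\mid l)>0$. Let $z\ne z'$ be the resulting values of $Z$, and put $n'=l'_N$.

Since $|A|>\kappa_A$, there are nonzero vectors $u\perp\mathcal R(z)$ and $u'\perp\mathcal R(z')$. They have mean zero under every row at $z$ and at $z'$, respectively. In particular, they are not constant.

In each $M_G$, for $G\in\mathcal K$, multiply the law of $U_A$ by

$$1+\theta\sum_{s,s'}u(Y_{A,(z,s)})\,u'(Y_{A,(z',s')}).$$

One small $\theta>0$ makes this a positive density for all $G$. By the mean-zero property, each $Y_{A,p}$ keeps its law, so the SCM still induces $P$. Two distinct rows remain independent unless one is at $z$ and the other is at $z'$. For those pairs, the joint law is multiplied by $1+\theta uu'$.

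By (2), the new two-world law is $\pi^\circ$ multiplied by

- $1+\theta u(a)u'(a')$ when $Z$ changes from $z$ to $z'$;
- $1+\theta u'(a)u(a')$ when $Z$ changes from $z'$ to $z$;
- 1 otherwise.

This law does not depend on $G$, so one editor is realizable for all of $\mathcal K$.

Finally, $\mathbf L'_{D_G}$ is a function of $U_{D_G}$. Its law given the original image therefore depends only on $l_{D_G}$. Averaging over $s'$ gives

$$Q(a'\mid l,n')=q(a')\bigl(1+\theta u(a)u'(a')\bigr),$$

where $q$ is a mixture of rows at $z'$ that does not depend on $a$. Varying $a$ within $l$ changes this law. □

### B.4 Proof of Cor. 1

Apply Thm. 2 to the two diagrams. If they disagree about an edge $A-W$, then $\{W\}\in\Delta$, and $\kappa_A\ge1+(|W|-1)=|A|$. So $A$ is erased, and likewise $W$.

If $A$ is a child of $X$, then $X\in Z$, so $Z$ always changes. Each $P_1(a'\mid n')$ is an average of probabilities that are at least $p_{\min}$. Taking any $a'\ne a$ gives the bound. □

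### B.5 Proof of Thm. 3

Let $Q$ be realizable for all of $\mathcal E$. Fix a block $\tau$ and values $z\ne z'$ of its parents that occur together with positive probability. Let $\bar\pi$ be $\pi$ conditioned on this pair. The noises of $\tau$ are independent of the pair, so under $\bar\pi$ the old and new blocks have laws $P(\cdot\mid z)$ and $P(\cdot\mid z')$.

*Step 1: if $F$ is a non-maximal clique of $\tau$, then $\mathbf L'_F$ is independent of $\mathbf L$ under $\bar\pi$.*

Use induction on $F$, starting from the empty set. Write $F=F_0\cup\{A\}$, and choose $W\in\tau$ extending $F$ to a larger clique. By (F3), some $G_1\in\mathcal E$ begins the block with $F_0,A,W$. Exchanging $A$ and $W$ gives $G_2\in\mathcal E$.

For $\mathcal K=\{G_1,G_2\}$ we have $Z=\mathrm{Pa}(\tau)\cup F_0$ and $\kappa_A=|A|$. The parents of $\tau$ can change, so $A$ descends from $X$. Thm. 2(a) and the local Markov property of $G_1$ give

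$$Q(a'\mid l,n')=P(a'\mid z',l'_{F_0}).$$

Averaging over the other coordinates of $n'$ and using the claim for $F_0$ proves the claim for $F$.

*Step 2: maximal cliques.* For a maximal clique $C$, define

$$1+\omega_C^{z,z'}(l_C,l'_C)=\frac{\bar\pi(l_C,l'_C)}{P(l_C\mid z)\,P(l'_C\mid z')}.$$

Given $A\in C$, choose a diagram in which $C$ comes first and $A$ is last in $C$. By Step 1 for $C\setminus A$, this ratio equals $\gamma_A^{p,p'}(a,a')$ divided by the product of its marginals. So $\omega_C^{z,z'}$ has conditional mean zero in $a$ and in $a'$. Since $A$ was arbitrary, it is pure.

If $(z',z)$ also has positive probability, the required symmetry holds because $\gamma_A^{p',p}$ is the transpose of $\gamma_A^{p,p'}$. Otherwise define $\omega_C^{z',z}$ by symmetry. Set all remaining functions to zero.

*Step 3: the product formula.* Fix $G\in\mathcal E$. By (F2), a feature together with its parents inside its block forms a clique. Each maximal clique arises in this way exactly once, from its last vertex.

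By Steps 1 and 2, the factor of $A$ in (2) is the product of its two rows, multiplied by $1+\omega_C^{z,z'}$ if its clique $C$ is maximal. If the parents of a block are unchanged, its factors multiply to $P(l_\tau\mid z)\mathbf 1[l_\tau=l'_\tau]$. Induction over the blocks now gives (1). A parent pair of probability zero does not matter, because the product over the earlier blocks already vanishes.

*Converse.* Given a pure family, start from $M_G$. For each maximal clique $C$ with last vertex $A$, multiply the law of $U_A$ by

$$1+\sum\omega_C^{z,z'}\bigl((s,Y_{A,(z,s)}),\,(s',Y_{A,(z',s')})\bigr).$$

The sum runs over unordered pairs of rows $(z,s),(z',s')$ with $z\ne z'$, where $s,s'$ are values of $C\setminus A$. For a small family this expression is positive for every $G$.

Each summand has mean zero in each of its two random arguments. So individual rows keep their laws, and the joint law of each such pair is multiplied by $1+\omega_C^{z,z'}$. Eq. (2) gives (1) for every $G$. □

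### B.6 Proof of Cor. 2

By (2), an editor depends only on the joint laws of pairs of rows. Pairwise independence therefore gives $\pi^\circ$, which is invariant by Thm. 1.

Conversely, take any positive table and regard it as $P(A\mid X)$. Fix two rows $x\ne x'$. Add a feature $W$ with the same $k$ values as $A$, and set

$$P(w\mid a,x)=\frac{1-\eta}{k}+\eta\mathbf 1[w=a],\qquad P(w\mid a,x')=\frac{\eta}{k}+(1-\eta)\mathbf 1[w=a].$$

Choose the remaining rows to be any positive laws. Let $\mathcal K$ contain the two complete diagrams, with $A\to W$ and $W\to A$. An invariant rule gives an editor realizable for both. Here $N=\varnothing$.

For the diagram $W\to A$, as $\eta\to0$ the operator $T^0$ tends to the projection onto constants, while $T^1$ tends to the identity on functions of $A$. So for small $\eta>0$ they have no common eigenvalue in $(0,1)$, and the rows $P(A\mid x',w)$ span $\mathbb R^k$.

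These are the only two consequences of genericity used in the proof of Thm. 2(a). Thus $A'$ is independent of $A$. In the diagram $A\to W$, the law of $(A,A')$ is the rule's coupling of the two chosen rows. □

### B.7 Proof of Thm. 4

Consider the positive laws that satisfy the following conditions, with strict inequalities.

- Under $P_0$, the sum of the features is odd with probability less than $\varepsilon$.
- Under $P_0$, each conditional probability of a feature given at most $m-2$ others is within $\varepsilon$ of $1/2$.
- Under $P_1$, each conditional probability of a feature given any set of others is within $\varepsilon$ of $1/2$.

This set is open. It contains the law with $P_1$ uniform and $P_0=(1-\varepsilon)\,\mathrm{Unif}(\text{even vectors})+\varepsilon\,\mathrm{Unif}(\{0,1\}^m)$.

**(b)** Fix $A$ and a diagram with $A$ last. Let $\sigma$ be the parity of the other original features. By the second identity in (4), in every SCM for this diagram the conditional probabilities of $A'$ given $\sigma$ are within $\varepsilon$ of $1/2$. Hence

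$$\pi(A=a,A'=1-a)\ge(\tfrac12-\varepsilon)P_0(\sigma=a)-P_0(\sigma=a,A\ne a).$$

After division by $P_0(A=a)$, this is a bound on a single query. So every 1-consistent editor obeys it. Summing over $a$ gives $\pi(A'\ne A)\ge\frac12-2\varepsilon$. Now sum over the features.

**(a)** In the given order, set $L_j=\mathbf 1[U_j<P(L_j=1\mid\text{parents})]$, with independent uniform $U_j$. For $j<m$, the first change occurs at $j$ with probability at most $2\varepsilon$. So the first $m-1$ features contribute at most $2\varepsilon(m-1)^2$ changes in expectation. The last feature $A$ changes with probability at most

$$\pi(A'\ne\sigma)+P_0(A\ne\sigma)\le\tfrac12+2\varepsilon.$$

The total is at most $\frac12+2\varepsilon m^2$. □

### B.8 Proof of Thm. 5

Let $P^\delta(a,w\mid x)$ mix the uniform law on $\{a\oplus w=x\}$, with weight $1-\delta$, and the uniform law on all four pairs, with weight $\delta$.

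An SCM for $H_1$ is described by a law on the 16 types $(A_0,A_1,W_0,W_1)$, with $A=A_X$ and $W=W_A$. The first component of $P^\delta$ arises from a fair bit $U$, with $A_x=U\oplus x$ and $W_0=W_1=U$. The second arises from uniform types. So $P^\delta$ is the image of a strictly positive law on types under an affine map.

This map is onto the affine space of pairs of laws. Indeed, the types produce every pair of point masses at $(a,w)$ and $(a',w')$ for which $a\ne a'$ or $(a,w)=(a',w')$. These pairs form a connected bipartite graph. So if $\phi(a,w)+\psi(a',w')$ is constant on them, then $\phi$ and $\psi$ are both constant.

A surjective affine map is open. Hence a neighborhood of $P^\delta$ is compatible with $H_1$. By symmetry, a neighborhood is compatible with $H_2$. Shrink their intersection so that the laws are positive and

$$P(A\oplus W\ne x\mid x)<\delta\ \text{ for both }x,\qquad P(A=W=0\mid X=0)>\tfrac13.$$

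Given $X=A=W=0$, the edited pair is then $(1,0)$ or $(0,1)$ with probability at least $1-3\delta$. Under $H_1$, an unchanged $A$ forces an unchanged $W$, which excludes $(0,1)$. Under $H_2$, the pair $(1,0)$ is excluded in the same way. The two bounds follow. □

## C Limitations

The results assume finite domains and exact knowledge of $P$. The editor needs access to the features, although it is not told which of them descend from $X$. We do not recover features from pixels, and we do not claim that finding $\mathcal E$ is efficient.

Thm. 2(a) is proved for 2-consistency. For 1-consistency we prove only the separation in Thm. 4.

Thm. 2 also concerns exact consistency. The identities (4) and the conclusion $\nu=0$ are linear in $\pi$, so for a fixed $P$ an error $\varepsilon$ in the former gives an error $O(\varepsilon)$ in the latter. The constant can grow as the eigenvalues in Lemma 4 approach each other. Thms. 4 and 5 have explicit gaps that hold on open sets of distributions.
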